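# On the limits of recursively updatable features for controlling Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** History-based features can describe a Markov decision process (MDP) with far fewer values than memory-less features. We determine how much of this saving survives when the features must be recursively updatable, as in the framework of Patil, Mahajan and Precup. Consider MDPs with $n$ states and at most $d$ successors per state-action pair, and controllers with memory. For optimal control, $d$ unrestricted history-based features suffice, whereas $\Theta(\sqrt n)$ memory-less features can be necessary. We prove that the worst-case number of recursively updatable features is $(1-1/d+o(1))\ln n/\ln\ln n$. For recovering the state under every policy, we find the sharp constant when the number of actions is fixed, and the order $\Theta(n^{2/5})$ when it is not. With $k$ features, the best guarantee on the average loss improves from $\Theta(1/k)$ to $k^{-(1+o(1))k}$.

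## 1 Introduction

Recurrent networks are used to compute features in reinforcement learning even when the state is fully observed. Patil, Mahajan and Precup [1] motivate this practice with an example in which a one-bit feature of the last transition lets a controller with memory recover the state exactly. They then use approximate information states (AIS) [2] to bound the loss of features that are *recursively updatable*: each feature is computed from the previous feature, the previous action and the new state.

The example lies outside this theory. Its feature reads the previous *state*, whereas a recursive update reads only the previous *feature*. A recursively updatable feature must both inform the controller and serve as the encoder's entire memory. This raises the question of how large an advantage over memory-less features any theory of such features could establish.

We answer this question with matching upper and lower bounds. Table 1 gives the worst-case number of feature values for MDPs with $n$ states and at most $d$ successors per state-action pair, for fixed $d\ge2$ and large $n$. The column for recursively updatable features is our contribution. The other two columns are elementary or follow from it.

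| Task | Actions | Memory-less | Recursively updatable | Any history |
|---|---|---|---|---|
| Recover the state | fixed $b$ | $\Theta(\sqrt n)$ | $\sim\frac{b(d-1)}{b(d-1)+1}\frac{\ln n}{\ln\ln n}$ | $d$ |
| Recover the state | unrestricted | $n$ | $\Theta(n^{2/5})$ | $d$ |
| Control optimally | unrestricted | $\Theta(\sqrt n)$ | $\sim\frac{d-1}{d}\frac{\ln n}{\ln\ln n}$ | $d$ |
| Control optimally | fixed $b$ | $b$ | $b$ | $\min(b,d)$ |

*Table 1. Worst-case size of the feature space.*

Section 2 sets up the model and gives an example. Section 3 states the bounds, and Section 4 develops the main construction. We discuss related work in Section 5 and conclude in Section 6. The longer proofs are in the appendices.

## 2 Background and Motivation

Let $\langle\mathcal S,\mathcal A,P,r,\gamma\rangle$ be a finite MDP with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Write $N(s,a)$ for the support of $P(\cdot\mid s,a)$, and $[m]=\{1,\dots,m\}$. The MDP has *branching* at most $d$ if $|N(s,a)|\le d$ for all $s,a$. A history is *feasible* if each of its transitions has positive probability. Any state may be initial.

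An *abstraction with $k$ features* is a sequence of deterministic maps $Z_t=\sigma_t(S_{1:t},A_{1:t-1})\in[k]$. It is *memory-less* if $Z_t=\phi(S_t)$. Following [1, Definition 2], it is *recursively updatable* if, for some $\hat f$,
$$Z_1=\sigma_1(S_1),\qquad Z_{t+1}=\hat f(Z_t,S_{t+1},A_t).$$
Every memory-less abstraction is recursively updatable.

The bound in [1, Theorem 1] concerns policies that act on the current feature alone. A standard argument (compare [3]) shows that no sharpening of that bound can reveal a benefit of history for a given finite feature space.

**Proposition 1.** *For every abstraction $\sigma$ and every map $\mu$ from features to action distributions, some memory-less $\phi$ with the same feature space satisfies $V^{\mu\circ\phi}\ge V^{\mu\circ\sigma}$ at every initial state.*

*Proof.* Consider the MDP whose actions are the features, where $z$ is executed by drawing an action from $\mu(z)$. Let $U$ be its optimal value function and $\phi$ an optimal deterministic stationary policy. Then $U=V^{\mu\circ\phi}$, and for all $s,z$,
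$$U(s)\ge\sum_a\mu(a\mid z)\Big[r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)U(s')\Big].$$
Iterating this inequality along the trajectory of $\mu\circ\sigma$ proves the claim. ∎

We therefore use controllers of the kind found in the example of [1, Section 2], which know the initial state and have memory. A *controller* chooses $A_t$, possibly at random, from $(S_1,Z_{1:t},A_{1:t-1})$. The loss of the resulting policy $\pi$ is
$$\Delta=\max_s\,\big(V^\star(s)-V^\pi(s)\big).$$
The loss in [1] is a supremum over all histories, so lower bounds on $\Delta$ apply to it as well.

Our control examples have a common form. Take a Markov chain and give each state a label in $\mathcal A$. In the associated *labelled MDP*, playing the label of the current state pays 1 and moves according to the chain. Every other action pays 0 and leads to an absorbing trap that pays nothing. Thus $V^\star=1/(1-\gamma)$ outside the trap.

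The *pair MDP* is the labelled MDP of the following chain on $[m]\cup[m]^2$. A state $v\in[m]$ is absorbing and has label $v$. A state $(v,v')$ has label 1 and moves to a uniformly chosen coordinate.

- A memory-less abstraction needs $m$ features for optimal control, since it must separate every pair.
- A codebook as in [1] needs two features: it reports which successor occurred. In general it needs at most $d$.
- For $m\ge3$, a recursively updatable abstraction can use $\lceil\log_2m\rceil$ features. The first feature names a binary digit in which $v$ and $v'$ differ, and the second is that digit of the new state. This is Orlitsky's league protocol [4].

In general, a memory-less abstraction reveals the state exactly when it properly colours the graph that joins states lying in a common $N(s,a)$ [5, 6]. We use the following fact here and later.

**(F)** The vertices of a graph with $E$ edges can be ordered so that each has at most $\sqrt{2E}$ earlier neighbours.

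To see this, repeatedly delete a vertex of minimum degree $\delta$, note that $\delta(\delta+1)/2\le E$, and reverse the order of deletion. Greedy colouring then uses $O(\sqrt n)$ features when the branching and the number of actions are fixed. It does the same on the chain of an optimal policy. The pair MDP and its chain show that this order is necessary.

## 3 Bounds for recursively updatable feature abstraction

### 3.1 Exact abstraction

**Definition 1.** An abstraction is *lossless* if $(S_1,Z_{1:t},A_{1:t-1})$ determines $S_t$ on all feasible histories. It is *sufficient* if some controller attains $\Delta=0$ with it.

A lossless abstraction can reproduce every reference policy, as the codebook in [1] does. A sufficient abstraction need only serve the given reward.

**Definition 2.** Let $K_{\rm all}(n,b,d)$ be the least $k$ such that every MDP with at most $n$ states, at most $b$ actions and branching at most $d$ has a lossless recursively updatable abstraction with $k$ features. Define $K_{\rm opt}(n,b,d)$ in the same way for sufficient abstractions. The value $b=\infty$ allows any finite action set.

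**Theorem 1.** *Fix $d\ge2$.*

*(i) For fixed $b\ge1$ and $D=b(d-1)$, as $n\to\infty$,*
$$K_{\rm all}(n,b,d)=\Big(\frac{D}{D+1}+o(1)\Big)\frac{\ln n}{\ln\ln n}.$$

*(ii) For all sufficiently large $n$,*
$$n^{2/5}<K_{\rm all}(n,\infty,d)\le85\,d^{4/5}n^{2/5}.$$

The proof is in Appendix A.

**Theorem 2.** *Fix $d\ge2$.*

*(i) As $n\to\infty$,*
$$K_{\rm opt}(n,\infty,d)=\Big(1-\frac1d+o(1)\Big)\frac{\ln n}{\ln\ln n}.$$
*Moreover, fix $0<c<1-1/d$. For all large $n$, there is an MDP with at most $n$ states and branching at most $d$ on which*
$$\Delta\ge\frac{\gamma}{d(1-\gamma)}$$
*for every recursively updatable abstraction with at most $c\ln n/\ln\ln n$ features and every controller.*

*(ii) For each $b\ge2$ there is $n_0(b)=\exp(O(b^4\ln^2b))$ such that $K_{\rm opt}(n,b,d)=b$ for all $n\ge n_0(b)$.*

The proof is in Appendix B.

The threshold in part (i) is abrupt. Above it the loss is zero, and below it a constant fraction of the entire value can be lost. Part (ii) says that, in the worst case over large state spaces, recursion cannot save even one feature over sending the optimal action. This happens with branching two, where a codebook needs one bit.

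### 3.2 Approximate abstraction

We next remove the bound on the number of states and average over the initial state. Define
$$\mathcal L_{\rm rec}(k)=\sup_{\text{MDP},\,\iota}\ \inf_\pi\ \sum_s\iota(s)\big(V^\star(s)-V^\pi(s)\big).$$
The supremum is over finite MDPs with discount $\gamma$ and branching at most $d$, and over initial distributions $\iota$. The infimum is over controllers and recursively updatable abstractions with $k$ features. Define $\mathcal L_{\rm mem}(k)$ likewise for memory-less abstractions.

**Theorem 3.** *Fix $d\ge2$ and $\gamma\in(0,1)$. Then*
$$\frac{\gamma}{4(1-\gamma)}\cdot\frac1k\le\mathcal L_{\rm mem}(k)\le\frac{\binom d2}{(1-\gamma)^2}\cdot\frac1k,$$
*and, as $k\to\infty$,*
$$\frac{\gamma}{4(1-\gamma)}\,k^{-k}\le\mathcal L_{\rm rec}(k)\le\frac{k^{-(1-o(1))k}}{(1-\gamma)^2}.$$

The proof is in Appendix C.

In this sense, $k$ recursively updatable features are worth $k^{(1+o(1))k}$ memory-less ones. The lower bounds hold however the features are obtained, whether by an AIS loss or by another objective.

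## 4 Constructing recursively updatable features

In the pair MDP, one feature selects a hash function and the next carries a hash value. In a general MDP, every feature must do both. Storing the two in separate coordinates gives $O(\ln n)$ features for fixed $b$ and $d$. To reach the sharp bound, we use essentially the whole feature for both purposes.

### 4.1 Lists of admissible features

Give each state a nonempty list $G(s)\subseteq[k]$. We say that $(G,\hat f)$ *resolves* $s$ if, for every $z\in G(s)$ and every action $a$, the map $s'\mapsto\hat f(z,s',a)$ is injective on $N(s,a)$ and satisfies $\hat f(z,s',a)\in G(s')$ there.

**Lemma 1.** *A lossless recursively updatable abstraction with $k$ features exists if and only if some $(G,\hat f)$ resolves every state.*

*Proof.* Given $(G,\hat f)$, choose $\sigma_1(s)\in G(s)$. By induction $Z_t\in G(S_t)$, and $(S_t,Z_t,A_t,Z_{t+1})$ determines $S_{t+1}$.

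Conversely, let $G(s)$ be the set of features of feasible histories ending in $s$. These lists are nonempty and are preserved by the update. A failure of injectivity would give two extensions of one history that the controller cannot distinguish. ∎

### 4.2 Dispersing tables

The list at a state is constrained by the lists at its successors, and these constraints can form cycles. We satisfy them by giving each update a few candidate values.

Suppose there are $b$ actions. Fix $\eta\in(0,1/4)$ and put $\lambda=\lceil3bd/\eta^2\rceil$. A *table* $T$ assigns to each $z\in[k]$ a set $T(z)\subseteq[k]$. It is *dispersing* if, for every $G\subseteq[k]$ with $|G|\ge\eta k$, at most $\eta k/(bd)$ of the sets $T(z)$ miss $G$.

Form each $T(z)$ from $\lambda$ uniform samples, with all samples independent. Take a union bound over $G$ and over the set of indices that miss it. The probability that $T$ is not dispersing is at most
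$$4^k(1-\eta)^{\lambda\eta k/(bd)}\le(4/e^3)^k<1/2.$$
Let $\nu$ be the law of this table conditioned on being dispersing.

For a family of tables, let $\operatorname{col}$ count the indices $z$ at which their sets are not pairwise disjoint. For $j\le d$ independent unconditioned tables, these events are independent over $z$, and each has probability at most $\binom d2\lambda^2/k$. Conditioning costs a factor of at most $2^d$. Hence, for independent $T_1,\dots,T_j\sim\nu$,
$$\mathbb E\,k^{\operatorname{col}(T_1,\dots,T_j)}\le2^d\Big(1+\tbinom d2\lambda^2\Big)^k\le C:=2^d(d\lambda)^{2k}.\tag{1}$$
For fixed $b,d,\eta$ we have $\ln C=O(k)$.

**Lemma 2.** *Assign a dispersing table $T_{s',a}$ to each state-action pair. Let $B$ be the set of states $s$ with*
$$\sum_a\operatorname{col}\big(T_{s',a}:s'\in N(s,a)\big)>(1-2\eta)k.$$
*Then some $(G,\hat f)$ resolves every state outside $B$.*

*Proof.* Put $G_0(s)=[k]$ for all $s$, and keep $G_i(s)=[k]$ for $s\in B$. For $s\notin B$, let $G_{i+1}(s)$ consist of those $z$ such that, for every $a$:

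- the sets $T_{s',a}(z)$ with $s'\in N(s,a)$ are pairwise disjoint;
- each of these sets meets the corresponding $G_i(s')$.

This rule is monotone, so the lists decrease. Suppose all lists at stage $i$ have size at least $\eta k$. The first condition excludes at most $(1-2\eta)k$ indices, and the second excludes at most $bd\cdot\eta k/(bd)=\eta k$. So all lists at stage $i+1$ also have size at least $\eta k$.

The lists therefore stabilise at nonempty sets $G(s)$. Choose $\hat f(z,s',a)\in T_{s',a}(z)\cap G(s')$ whenever this set is nonempty, and arbitrarily otherwise. At the fixed point, the two conditions imply that every $s\notin B$ is resolved. ∎

### 4.3 Choice of the tables

Independent tables and a union bound would give the constant 1 in Theorem 1(i). The next lemma gives the sharp constant by treating heavily constrained tables first.

**Lemma 3.** *Let $\nu$ be a distribution on a finite set $\Omega$. Let $w\ge1$ be a symmetric function on tuples from $\Omega$ of length $1,\dots,d$, whose mean under independent $\nu$-samples is at most $C$ for each length. For each $i\in[n]$, let $e_{i,1},\dots,e_{i,b}$ be pairwise disjoint nonempty subsets of a finite set $\mathcal X$, each of size at most $d$. Put $D=b(d-1)$. Then some $x\in\Omega^{\mathcal X}$ satisfies*
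$$W_i(x):=\prod_{a=1}^bw(x_{e_{i,a}})\le8bd\,32^{bd}\,C^b\,n^{D/(D+1)}\qquad\text{for all }i\in[n].$$

The proof is in Appendix A.1.

## 5 Related Work

The closest work is [1], from which we take the recursive update, the codebook and the controller with memory. Its results bound the loss of a given AIS from above. They do not bound the number of features required.

### 5.1 Lossless lumping and zero-error coding

Witsenhausen [5] related coding with decoder side information to graph colouring. Geiger and Hofer-Temmel [6] applied this to memory-less lossless functions of Markov chains. They also note that the maximum out-degree suffices when the encoder knows the previous state. These results underlie the two baseline columns of Table 1. Zero-delay coding with encoder memory is studied in [3, 7], without the requirement that the memory equal the last output.

### 5.2 Interactive communication and hashing

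The exponential saving from letting one message select a hash function for the next is due to Orlitsky [4]. It yields the $O(\ln n)$ bound mentioned in Section 4. Our lower bound in Theorem 1(i) adapts the block argument of Blackburn and Wild [8] for perfect hash families. The additional difficulty in the upper bound is that each hash value selects the next hash function, indefinitely.

Dispersing tables are dispersers in the sense of Sipser [9]. Lemma 3 combines conditional expectations with the Lovász local lemma [10]. For $b=1$, its exponent parallels bounds on the number of edges in hypergraphs of large chromatic number [11]. The upper bound in Theorem 1(ii) uses graphs of polynomials, as in [12], and list colouring with nearly disjoint lists, as in [13].

### 5.3 Memory lower bounds under partial observation

Recent work bounds the recurrent memory needed for control [14], imitation [15], and prediction and generation [16]. There the observation process is given, and decisions use the current memory and at most the current observation. Here the encoder sees the state, and our lower bounds hold against controllers that retain every past feature.

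## 6 Conclusion and future work

Recursively updatable features can be exponentially more compact than memory-less ones, provided the controller has memory. They cannot in general match the codebook that motivates them, and Theorems 1–3 quantify both gaps.

The results count feature values only. They do not charge for the controller's memory or the description of $\hat f$, and the constructions assume a known model. The lower bound in Theorem 1(ii) uses exponentially many actions, so the behaviour for polynomially many actions remains open. We have not optimised $n_0(b)$ in Theorem 2(ii). Whether gradient-based training can find features of this efficiency is a further question.

# Appendix

## A Proof for Theorem 1

### A.1 Proof for Lemma 3

We use the local lemma in the following form [10, Lemma 5.1.1]. Let finitely many events $E_i$ be determined by independent variables, and write $j\sim i$ if $j\ne i$ and the two events share a variable. Suppose numbers $\xi_i\in[0,1)$ satisfy $\Pr(E_i)\le\xi_i\prod_{j\sim i}(1-\xi_j)$ for all $i$. Then with positive probability no $E_i$ occurs.

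Put $e_i=\bigcup_ae_{i,a}$, $h=\lceil n^{1/(D+1)}\rceil$ and $\Lambda=2\cdot8^{bd}C^bh^D$.

**Assigning the heavily loaded variables.** We fix coordinates of $x$ one at a time. After $t\le h$ steps, a set $H$ of $t$ coordinates has received the values $y_1,\dots,y_t$, in that order. Let $\mathbb E_t$ denote expectation when the remaining coordinates, and auxiliary variables $y_{t+1},\dots,y_h,y_*$, are independent with law $\nu$. Define
$$\Phi_t=\sum_{i=1}^n8^{|e_i\setminus H|}\,\mathbb E_tW_i,\qquad
\Psi_t=\sum_{J\subseteq[h],\ |J|\le d-1}8^{|J\setminus[t]|}\,\mathbb E_t\,w(y_J,y_*).$$
For each $i$ the sets $e_{i,a}$ are disjoint, so $\mathbb E_0W_i\le C^b$. There are at most $(h+1)^{d-1}$ sets $J$. Thus
$$\Phi_0\le8^{bd}C^bn\le h\Lambda/2,\qquad\Psi_0\le C(16h)^{d-1}.$$

The *load* of a coordinate $v\notin H$ is the sum of the terms of $\Phi_t$ with $v\in e_i$. While $t<h$ and some such $v$ has load above $\Lambda$, give it a value $y_{t+1}$ with three properties:

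(a) the sum of the terms of $\Phi$ with $v\in e_i$ falls to at most half its previous value;

(b) the sum of the terms of $\Psi$ with $t+1\in J$ does not increase;

(c) $\sum_{J\subseteq[t],\,|J|\le d-1}w(y_J,y_{t+1})\le2\Psi_t$.

Such a value exists. If $y_{t+1}\sim\nu$, the new sums in (a) and (b) have means equal to one eighth of the old sums, and the sum in (c) has mean at most $\Psi_t$. By Markov's inequality the three failure probabilities total at most $1/4+1/8+1/2<1$.

All other terms are unchanged. So $\Psi$ never increases, and each step lowers $\Phi$ by more than $\Lambda/2$. Since $\Phi\ge0$, the process stops at some $t<h$, with every load at most $\Lambda$.

Consider a nonempty subset of $H$ of size at most $d$. Applying (c) at the step that assigned its last member bounds its $w$-value by $2C(16h)^{d-1}$. Therefore
$$W_i\le(2C)^b(16h)^D\qquad\text{whenever }e_i\subseteq H.\tag{2}$$

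**Assigning the remaining variables.** Draw the other coordinates independently from $\nu$. For $e_i\not\subseteq H$, let $E_i=\{W_i>4bd\Lambda\}$ and $p_i=\Pr(E_i)$. Markov's inequality and the load bound give
$$\sum_{i:\,v\in e_i}p_i\le\frac1{4bd}\qquad\text{for every }v\notin H.$$
Since $1\le|e_i\setminus H|\le bd$, it follows that $p_i+\sum_{j\sim i}p_j\le1/4$. With $\xi_i=2p_i$,
$$\xi_i\prod_{j\sim i}(1-\xi_j)\ge2p_i\Big(1-2\sum_{j\sim i}p_j\Big)\ge p_i.$$
The local lemma gives an assignment with $W_i\le4bd\Lambda$ for all these $i$. Combining this with (2) and $h\le2n^{1/(D+1)}$ proves the lemma. ∎

### A.2 A fixed number of actions

**Upper bound.** By duplicating actions we may assume there are exactly $b$. Apply Lemma 3 with $\mathcal X=\mathcal S\times\mathcal A$, $e_{s,a}=N(s,a)\times\{a\}$, $w=k^{\operatorname{col}}$, and $\nu,C$ as in (1). The resulting tables make the set $B$ of Lemma 2 empty provided that
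$$8bd\,32^{bd}C^bn^{D/(D+1)}\le k^{(1-2\eta)k}.\tag{3}$$
Take
$$k=\Big\lceil\frac{D}{(D+1)(1-3\eta)}\cdot\frac{\ln n}{\ln\ln n}\Big\rceil.$$
Because $\ln C=O(k)$, the logarithm of the left side of (3) is $(1-3\eta+o(1))k\ln k$. So (3) holds for large $n$, and Lemmas 1 and 2 give a lossless abstraction. Since $\eta$ is arbitrary, the upper bound follows.

**Lower bound.** Given $k$, put $m=Dk^{\lceil k/D\rceil}+1$ and $I=[b]\times[d-1]$, so that $|I|=D$. The MDP has absorbing states $v\in[m]$ and one further state for each tuple
$$u=\big(v_0,(v_{a,j})_{(a,j)\in I}\big)\in[m]^{D+1}.$$
Under action $a$, the state $u$ moves uniformly on the set $\{v_0,v_{a,1},\dots,v_{a,d-1}\}$.

Fix any update $\hat f$ with $k$ features. Partition $[k]$ into blocks $F_{a,j}$, $(a,j)\in I$, of size at most $\lceil k/D\rceil$. The *$(a,j)$-pattern* of $v\in[m]$ is $(\hat f(z,v,a))_{z\in F_{a,j}}$. For each $(a,j)$, at most $k^{\lceil k/D\rceil}$ elements of $[m]$ have a pattern shared by no other element. By the choice of $m$, some $v_0$ shares each of its $D$ patterns. Choose $v_{a,j}\ne v_0$ with the same $(a,j)$-pattern as $v_0$, and let $u$ be the resulting tuple.

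The feature $\sigma_1(u)$ lies in some block $F_{a,j}$. After action $a$, the distinct successors $v_0$ and $v_{a,j}$ receive the same feature. Hence the abstraction is not lossless.

The logarithm of the number of states is $(1+o(1))\frac{D+1}{D}k\ln k$. For fixed $0<c<D/(D+1)$ and $k=\lfloor c\ln n/\ln\ln n\rfloor$, there are therefore fewer than $n$ states when $n$ is large. This proves part (i). ∎

### A.3 An unrestricted number of actions

**Lower bound.** Let $\mathcal S=[n]$. Include one action for every map $a$ from states to two-element sets of states, and let $s$ move uniformly on $a(s)$. This MDP needs $n$ memory-less features.

Suppose it has a lossless recursively updatable abstraction with $k$ features. We may assume $k<n$. Take $(G,\hat f)$ from Lemma 1, and let
$$R=\max_z|\{s:z\in G(s)\}|\ge1.$$

Every graph on $\mathcal S$ with at most $R$ edges has a proper colouring in which each vertex $v$ receives a colour from $G(v)$. Indeed, take $z$ attaining the maximum. Choose an action $a$ such that every edge equals $a(s)$ for some $s$ with $z\in G(s)$. Colour each non-isolated vertex $v$ by $\hat f(z,v,a)$, and colour isolated vertices arbitrarily from their lists.

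For a set $U$ of $k+1$ states, let $\Gamma_U$ join two members of $U$ when their lists intersect. A proper colouring of $\Gamma_U$ from the lists would be injective on $U$, which is impossible. So $\Gamma_U$ has more than $R$ edges for every $U$. In particular,
$$R<\binom{k+1}2\le k^2.$$
Two distinct uniformly random states have intersecting lists with probability at most $kR^2/n^2$. Averaging over $U$ therefore gives
$$R<\binom{k+1}2\frac{kR^2}{n^2}\le\frac{k^3R^2}{n^2}.$$
Together these yield $n^2<k^3R<k^5$.

**Upper bound.** Consider any MDP with at most $n$ states and branching at most $d$. By Bertrand's postulate there is a prime $q$ with
$$(2048d^2n)^{1/5}\le q\le2(2048d^2n)^{1/5}.$$
Use the feature space $\mathbb F_q^2$, whose size is at most $85d^{4/5}n^{2/5}$. For large $n$,
$$R:=\lceil n/q\rceil\le2n/q\le q^4/(1024d^2).$$

Choose $R$ distinct polynomials of degree at most four with zero constant term, and take all their shifts by constants. Assign distinct members of this family to the states, and let $G(s)$ be the graph of the polynomial of $s$. Each list has size $q$, two lists share at most four points, and each feature lies in at most $R$ lists.

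For a feature $z$ and an action $a$, let $\Gamma_{z,a}$ join two states if both lie in $N(s,a)$ for some $s$ with $z\in G(s)$. This graph has at most $d^2R/2$ edges. By (F), its vertices can be ordered so that each has at most $d\sqrt R\le q^2/32$ earlier neighbours.

Colour the vertices in that order. Each vertex chooses uniformly among the members of its list not used by earlier neighbours. Abort if fewer than $q/2$ choices remain.

Let $Y_v$ count the earlier neighbours of $v$ that are coloured from $G(v)$ before the process ends. Conditionally on the past, each earlier neighbour contributes with probability at most $4/(q/2)=8/q$. Hence
$$\mathbb E\,2^{Y_v}\le(1+8/q)^{q^2/32}\le e^{q/4}.$$
Aborting at $v$ requires $Y_v>q/2$, which has probability at most $(e/4)^{q/4}$. Since $n\le q^5$, a union bound shows that a complete colouring exists for large $n$.

Fix such a colouring for each $(z,a)$, and let $\hat f(z,s',a)$ be the colour of $s'$. Then $(G,\hat f)$ resolves every state, and Lemma 1 proves part (ii). ∎

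## B Proof for Theorem 2

**Lemma 4.** *In a labelled MDP, suppose that playing the label of the initial state $u$ leads to each of $v$ and $v'$ with probability at least $p$. Suppose also that $v$ and $v'$ have different labels and receive the same feature at time 2. Then every controller has $V^\star(u)-V^\pi(u)\ge p\gamma/(1-\gamma)$.*

*Proof.* A wrong first action loses $1/(1-\gamma)$. Given a correct first action, the second action has the same law at $v$ and at $v'$. Its two error probabilities therefore sum to at least one, so it is wrong with probability at least $p$. A wrong second action loses $\gamma/(1-\gamma)$. ∎

### B.1 An unrestricted number of actions

For the upper bound, apply Theorem 1(i) with $b=1$ to the chain of a deterministic stationary optimal policy $\pi^\star$. The controller recovers the state and plays $\pi^\star$.

For the lower bound, take the chain constructed in Appendix A.2 with $b=1$, so that $D=d-1$. Give each tuple the label 1 and each $v\in[m]$ the label $v$, and form the labelled MDP. Apply the argument of Appendix A.2 to $\hat f(\cdot,\cdot,1)$. It yields a tuple satisfying Lemma 4 with $p=1/d$. Only the trap has been added to the state space, so the same count of states proves part (i). ∎

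### B.2 A fixed number of actions

The feature $Z_t=\pi^\star(S_t)$ shows that $b$ features suffice. Put $k=b-1$ and $L=\lceil b(2k^2+1)\ln b\rceil$. Since $k/b\le e^{-1/b}$,
$$k(k/b)^L<k^{-2k^2}.\tag{4}$$

**The MDP.** Let $\mathcal W=[b]^L$ be the set of words of length $L$, and write $x=(x_1,\dots,x_k)\in\mathcal W^k$. Take the labelled MDP of the following chain, in which all choices are uniform.

- For $x,x'\in\mathcal W^k$, the state $[x,x']$ has label 1 and moves to $\langle x,1\rangle$ or $\langle x',1\rangle$.
- For $x\in\mathcal W^k$ and $i\in[k]$, the state $\langle x,i\rangle$ has label 1. It moves to the word $x_i$ or, if $i<k$, to $\langle x,i+1\rangle$.
- A nonempty word of length at most $L$ is labelled by its first letter and moves by deleting that letter. One-letter words are absorbing.

The branching is at most two, and there are $\exp(O(kL\ln b))=\exp(O(b^4\ln^2b))$ states.

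**Fixing the early features.** Take any recursively updatable abstraction with $k$ features. For $z\in[k]$, the *$z$-path of $x$* visits $\langle x,1\rangle,\dots,\langle x,z\rangle$ and then the $L$ nonempty suffixes of $x_z$, longest first. Compute features along this path from previous feature $z$ and previous action 1, always playing the label.

Let $p_z(x)\in[k]^z$ be the first $z$ features on this path. The tuple $(p_z(x))_{z\in[k]}$ takes at most $k^{k^2}$ values. It is therefore constant on some set $\mathcal U\subseteq\mathcal W^k$ of density at least $k^{-k^2}$.

Let $g_z:\mathcal W\to[k]^L$ give the features along a word and its suffixes, starting from the last entry of this common $p_z$ and previous action 1. For $x\in\mathcal U$, the last $L$ features on the $z$-path are $g_z(x_z)$.

**Finding a confusable pair.** Draw $x$ uniformly from $\mathcal W^k$. Independently for each $z$, draw $x'_z$ uniformly from $g_z^{-1}(g_z(x_z))$. Given $(g_z(x_z))_{z\in[k]}$, the tuples $x$ and $x'$ are independent and identically distributed. Jensen's inequality gives
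$$\Pr(x\in\mathcal U,\ x'\in\mathcal U)\ge\Pr(x\in\mathcal U)^2\ge k^{-2k^2}.$$
On the other hand, for each $z$,
$$\Pr(x_z=x'_z)=\frac{|g_z(\mathcal W)|}{|\mathcal W|}\le(k/b)^L.$$
By (4), there are $x,x'\in\mathcal U$ such that $x_z\ne x'_z$ and $g_z(x_z)=g_z(x'_z)$ for every $z$.

Start at $[x,x']$, and let $z$ be its initial feature. A controller with zero loss plays the label almost surely, so the $z$-paths of $x$ and $x'$ both have positive probability. Consider the first letter at which $x_z$ and $x'_z$ differ. There the two histories have the same initial state, features and past actions, but different labels. The controller cannot be correct on both. Thus $b-1$ features are not sufficient, which proves part (ii). ∎

## C Proof for Theorem 3

**Lower bounds.** Let $Q=k$ in the memory-less case and $Q=k^k$ in the recursively updatable case. Take the pair MDP with $m=2Q$, and let $\iota$ be uniform on $[m]^2$.

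Define the pattern of $v\in[m]$ as $\phi(v)$ or $(\hat f(z,v,1))_{z\in[k]}$, respectively. There are at most $Q$ patterns. By the Cauchy–Schwarz inequality, the two coordinates of the initial state are distinct and have the same pattern with probability at least $1/Q-1/m=1/(2Q)$. Each such initial state satisfies Lemma 4 with $p=1/2$. The average loss is therefore at least $\gamma/(4Q(1-\gamma))$.

**Upper bounds.** Work with the chain of a deterministic stationary optimal policy $\pi^\star$, viewed as an MDP with $b=1$.

In the memory-less case, draw the values $\phi(s)$ independently and uniformly. Let $B$ be the set of states on whose successors $\phi$ is not injective. Each state lies in $B$ with probability at most $\beta=\binom d2/k$.

In the recursively updatable case, draw the tables independently from $\nu$. Take $B$, $G$ and $\hat f$ from Lemma 2, and choose $\sigma_1(s)\in G(s)$. By (1) and Markov's inequality, each state lies in $B$ with probability at most $\beta=Ck^{-(1-2\eta)k}$.

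In both cases, the controller can recover the state and follow $\pi^\star$ until the first visit to $B$. After that it acts arbitrarily. Its average loss is at most
$$\frac1{1-\gamma}\sum_{t\ge1}\gamma^{t-1}\,{\Pr}^{\pi^\star}_\iota(S_t\in B).$$
The law of the states under $\pi^\star$ does not depend on the random construction. The mean of this expression is therefore at most $\beta/(1-\gamma)^2$, and some deterministic abstraction meets that bound.

This proves the memory-less bound. In the recursively updatable case, $\ln C=O(k)$ gives $\beta\le k^{-(1-3\eta)k}$ for all large $k$. Since $\eta$ is arbitrary, the theorem follows. ∎
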